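\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\begin{document}

\begin{center}
{\large\bf Proof of the structure conjectures of Witte--Forrester and Marchal for Gaussian Beta Ensembles, with positivity of all coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{15pt}

\noindent{\bf Abstract}:
Witte and Forrester conjectured the form of every term in the large $N$ expansion of the resolvent of the Gaussian $\beta$ ensemble, including the exact degrees of its numerator polynomials. Marchal treated three of the coefficients in $\hbar=\sqrt{\beta/2}-\sqrt{2/\beta}$ at each order, and extended the conjecture to all correlation functions at coinciding points. We prove both conjectures (the second with a misprinted degree corrected) as consequences of a stronger theorem: up to an explicit overall sign, every coefficient of every numerator that is allowed by degree and parity is strictly positive. The theorem also covers all partial derivatives at coinciding points. It gives the exact order of each term at the spectral edges and at infinity. It also shows that, for every $\beta>0$, each smoothed correction to the semicircle density has a constant and explicit sign inside the bulk, apart from the odd corrections at $\beta=2$, which vanish.

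\section{Notation and loop equations}

\subsection{Introduction to the problem}

Let $\kappa=\beta/2>0$ and $T>0$. The Gaussian Beta Ensemble is the probability measure
\begin{equation}\label{model}
\frac1{Z_N}\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\,
e^{-\frac{N\kappa}{2T}\sum_{i}\lambda_i^2}\,d\lambda_1\cdots d\lambda_N
\end{equation}
on $\mathbb R^N$. Its resolvent has an expansion in $1/N$ whose terms are algebraic in the spectral variable $x$ and polynomial in $\hbar=\sqrt\kappa-1/\sqrt\kappa$. Witte and Forrester computed the first six corrections and conjectured the form of all of them \cite[Conjecture 1]{WF}. Marchal \cite{Mar} extended their conjecture to the $n$-point functions at coinciding points. At order $g$ of the expansion, his main theorem covers the coefficients of $\hbar^g$ and $\hbar^{g-2}$ for $n=1$, the coefficient of $\hbar^g$ for $n=2$, and the hermitian coefficient $\hbar^0$ for all $n$.

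Much has been learned about these functions since then. Building on Chekhov and Eynard \cite{CE}, Kidwai and Osuga \cite{KO} defined a refined topological recursion. Chidambaram, Do\l\k{e}ga and Osuga \cite{CDO} proved that it computes the correlation functions of \eqref{model}. These are therefore rational on the spectral curve, with poles at known places. Chidambaram, Garcia-Failde, Giacchetto and Osuga \cite{CGGO} identified them with discrete Laplace transforms of lattice point counts, and proved that the counts are piecewise quasipolynomials of known degree. The expansion at infinity was studied by Cassia, Posch and Zabzine \cite{CPZ}. In view of these works, the algebraic shape predicted by the conjectures is not the main novelty here. To our knowledge, however, they give neither the exact degree of each numerator nor the signs of its coefficients.

More is known for the hermitian one-point function, which is the generating series of Harer and Zagier \cite{HZ}. Its numerators have integer coefficients \cite{APRW}, and their coefficients in powers of $x^2-4T$ are positive \cite{LR,ACNP}. Positivity in powers of $x$ is a stronger property. We prove it for every $n$, every order, every power of $\hbar$ and every partial derivative at coinciding points, and the two conjectures follow.

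The proof has two parts. First we write the loop equations for all Taylor coefficients at coinciding points, which is one of the routes suggested in \cite[Section 6]{Mar}. This gives the shape of the answer, but for $\beta\neq2$ the resulting recursion contains a subtraction. We then prove an identity for the product of the solutions on the two sheets of the spectral curve (Proposition \ref{key}). It replaces the recursion by one with no subtraction.

\subsection{Correlation functions and their large $N$ expansion}

We keep the notation of \cite{Mar}. For non-real $x_i$, the correlation functions are the joint cumulants
\[
W_n(x_1,\dots,x_n)=\Big\langle\sum_{i}\frac1{x_1-\lambda_i},\dots,\sum_{i}\frac1{x_n-\lambda_i}\Big\rangle_c .
\]
By Borot and Guionnet \cite{BG}, they have asymptotic expansions
\[
W_n\sim\sum_{g\ge0}\Big(\frac NT\Big)^{2-n-g}\sqrt\kappa^{\,2-2n-g}\,W_n^{(g)} .
\]
Each $W_n^{(g)}$ is symmetric and extends holomorphically to $(\mathbb C\setminus[-2\sqrt T,2\sqrt T])^n$. Let $y=y(x)=\sqrt{x^2-4T}$, with $y\sim x$ at infinity, and put
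\begin{equation}\label{u}
u=W_1^{(0)}(x)=\frac{x-y}2,\qquad \bar u=\frac{x+y}2 .
\end{equation}
Then $u+\bar u=x$, $u\bar u=T$ and $u^2=xu-T$.

\subsection{Loop equations}

Write $I=\{x_2,\dots,x_n\}$. For $(n,g)\ne(1,0)$, the loop equations are (see \cite[Section 2]{WF} or \cite[Section 2.2]{Mar})
\begin{align}
y(x)W_n^{(g)}(x,I)={}&\hbar\,\partial_xW_n^{(g-1)}(x,I)+W_{n+1}^{(g-2)}(x,x,I)\notag\\
&+\sideset{}{'}\sum_{J\subseteq I,\ 0\le p\le g}W_{|J|+1}^{(p)}(x,J)\,W_{n-|J|}^{(g-p)}(x,I\setminus J)\notag\\
&+\sum_{i=2}^n\partial_{x_i}\frac{W_{n-1}^{(g)}(x,I\setminus x_i)-W_{n-1}^{(g)}(I)}{x-x_i}.\label{loop}
\end{align}
The prime removes the two terms containing $W_1^{(0)}$, and functions with a negative upper index are zero. This is a recursion on $g+n-1$. It shows that $W_n^{(g)}$ is a polynomial in $\hbar$ containing only the powers $\hbar^{g-2r}$, $0\le 2r\le g$. Since $\hbar$ takes all real values, each coefficient is itself symmetric. We use nothing about the model except \eqref{u}, \eqref{loop} and this symmetry.

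\section{The first correlation functions and the conjectures}

In terms of $u$, the first functions computed in \cite{WF,Mar} are
\begin{align}
W_1^{(1)}(x)&=-\hbar\,\frac{u}{y^2},\qquad\qquad
W_1^{(2)}(x)=\frac{\hbar^2(T+2xu)+T}{y^5},\notag\\
W_1^{(3)}(x)&=-\frac{\hbar^3\big(5Tx+10(x^2+T)u\big)+\hbar\big(12Tx+(x^2+6T)u\big)}{y^8},\notag\\
W_2^{(0)}(x,x)&=\frac T{y^4},\qquad\qquad
W_2^{(1)}(x,x)=-\hbar\,\frac{7Tx+(x^2+4T)u}{y^7},\label{examples}\\
W_2^{(2)}(x,x)&=\frac{\hbar^2\big(T(53x^2+38T)+(16x^3+90Tx)u\big)+T(21x^2+20T)}{y^{10}}.\notag
\end{align}
The two conjectures can be stated together.

\begin{conjecture}[{\cite{WF} for $n=1$, \cite{Mar} for all $n$}]\label{conj}
For $(n,g)\neq(1,0)$,
\begin{equation}\label{conjform}
W_n^{(g)}(x,\dots,x)=\sum_{0\le2r<g}\hbar^{g-2r}
\left(\frac{P^{(g)}_{n,2r+1}(x)}{y^{5n+3g-7}}+\frac{P^{(g)}_{n,2r+2}(x)}{y^{5n+3g-6}}\right)
+\mathbf 1_{g\text{ even}}\,\frac{P^{(g)}_{n,g+1}(x)}{y^{5n+3g-6}} .
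\end{equation}
The three numerators displayed are polynomials of degrees $2n+g-3$, $2n+g-2$ and $2n+g-4$ respectively, and each has the parity of its degree. Moreover $W_n^{(g)}(x,\dots,x)=O(x^{-(3n+2g-2)})$ at infinity, and for $n=1$ this is the order of the leading term.
\end{conjecture}

For even $g$, the first of the three degrees is printed as $2n+g-4$ in \cite{Mar}. This is a misprint: the conjecture of \cite{WF} and the functions $W_1^{(2)}$ and $W_2^{(2)}$ all give $2n+g-3$.

\section{Main theorem and its consequences}

For $K=(k_1,\dots,k_n)\in\mathbb Z_{\ge0}^n$, let $|K|=k_1+\dots+k_n$. Define functions $C^{(g)}_{K,r}(x)$, independent of $\hbar$, by
\begin{equation}\label{defC}
\frac{(-1)^{|K|}}{k_1!\cdots k_n!}\big(\partial_{x_1}^{k_1}\cdots\partial_{x_n}^{k_n}W_n^{(g)}\big)(x,\dots,x)
=\sum_{0\le 2r\le g}(-\hbar)^{g-2r}\,C^{(g)}_{K,r}(x).
\end{equation}
Throughout the paper,
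\[
m=5n+3g-6+2|K|,\qquad d=2n+g-2+|K| .
\]

\begin{definition}
A polynomial has \emph{weight} $k\ge0$ if it is of the form $\sum_{0\le 2j\le k}a_jx^{k-2j}T^j$. It is \emph{full of weight} $k$ if $a_j>0$ for all $0\le 2j\le k$.
\end{definition}

\begin{theorem}\label{main}
Let $n\ge1$ and $g\ge0$ with $(n,g)\ne(1,0)$. For every $K\in\mathbb Z_{\ge0}^n$ and $0\le2r\le g$,
\begin{equation}\label{mainform}
C^{(g)}_{K,r}(x)=\frac{T\,E^{(g)}_{K,r}+u\,B^{(g)}_{K,r}}{y^{m}},
\end{equation}
where $E^{(g)}_{K,r}$ and $B^{(g)}_{K,r}$ belong to $\mathbb Z[x,T]$ and satisfy the following.
\begin{enumerate}
\item $E^{(g)}_{K,r}$ is full of weight $d-2$, except in the single case $n=g=1$, $K=(0)$, where $d=1$ and it is zero.
\item $B^{(g)}_{K,r}$ is full of weight $d-1$ if $2r<g$, and is zero if $2r=g$.
\end{enumerate}
\end{theorem}

As in \cite{WF}, the smoothed correction of order $g$ to the density is given inside the bulk by
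\[
\varrho_g(x)=\frac1{2\pi i}\Big(W_1^{(g)}(x-i0)-W_1^{(g)}(x+i0)\Big),\qquad -2\sqrt T<x<2\sqrt T .
\]

\begin{theorem}\label{cons}
Let $(n,g)\ne(1,0)$.
\begin{enumerate}
\item Conjecture \ref{conj} holds. Moreover, for $2r<g$ the polynomials $(-1)^{g+1}2P^{(g)}_{n,2r+1}$ and $(-1)^g2P^{(g)}_{n,2r+2}$ are full with integer coefficients. So is $P^{(g)}_{n,g+1}/T$ for even $g$.
\item Each $C^{(g)}_{K,r}$ has a pole of order exactly $m$, in the local coordinate $y$, at both edges $x=\pm2\sqrt T$. At infinity it is asymptotic to a positive integer times $Tx^{-(3n+2g-2+|K|)}$. The same two orders are exact for the sum \eqref{defC} at every $\beta>0$, unless $g$ is odd and $\beta=2$, in which case the sum is zero.
\item For $g\ge1$,
\[
\varrho_g(x)=\frac{(-1)^{\lfloor(g-1)/2\rfloor}}{\pi\,(4T-x^2)^{\lfloor3g/2\rfloor-1/2}}\sum_{0\le2r\le g}\hbar^{g-2r}R_{g,r}(x),
\]
where each $R_{g,r}$ is an even polynomial with nonnegative coefficients and $R_{g,r}(0)>0$. In particular $\varrho_g$ has no zero in $(-2\sqrt T,2\sqrt T)$, unless $g$ is odd and $\beta=2$.
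\end{enumerate}
\end{theorem}

Section \ref{seccons} deduces Theorem \ref{cons} from Theorem \ref{main}, which is proved in Section \ref{secmain}. Appendix \ref{app} illustrates the new recursion on the first cases.

\section{Proof of Theorem \ref{cons}}\label{seccons}

We drop the indices of $E$ and $B$. Take $K=(0,\dots,0)$ and substitute $u=(x-y)/2$ in \eqref{mainform}. This gives \eqref{conjform} with
\[
P^{(g)}_{n,2r+1}=(-1)^{g+1}\frac B2,\qquad P^{(g)}_{n,2r+2}=(-1)^g\Big(TE+\frac{xB}2\Big)\qquad(2r<g),
\]
and with $P^{(g)}_{n,g+1}=TE$ for $2r=g$. Every monomial of weight $d$ is divisible by $x$ or by $T$, so $TE+xB/2$ is full of weight $d$ when $2r<g$. This proves part 1, apart from the behaviour at infinity, which is contained in part 2.

Now let $K$ be arbitrary. At $x=\pm2\sqrt T$ we have $u=\pm\sqrt T$, so $TE+uB$ equals $(\pm1)^d$ times a positive number. At infinity $u\sim T/x$, so $TE+uB$ is asymptotic to $Tx^{d-2}$ times the sum of the leading coefficients of $E$ and $B$. Also $m-d+2=3n+2g-2+|K|$. For real $\hbar$, the nonzero numbers among the $(-\hbar)^{g-2r}$ all have the same sign, so these leading terms cannot cancel in \eqref{defC}. This proves part 2.

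Finally, $y(x\pm i0)=\pm i\sqrt{4T-x^2}$. Hence even powers of $y$ do not contribute to $\varrho_g$, and $y^{-2j-1}$ contributes $(-1)^j\pi^{-1}(4T-x^2)^{-j-1/2}$. For $n=1$ the odd power in \eqref{conjform} has $j=\lfloor3g/2\rfloor-1$, which has the parity of $\lfloor(g-1)/2\rfloor$. Its numerator is $R_{g,r}=TE+xB/2$ for even $g$ and $R_{g,r}=B/2$ for odd $g$. In the first case $E$ is full of even weight, and in the second $B$ is. This proves part 3.\qed

\section{Proof of Theorem \ref{main}}\label{secmain}

From now on $x$ and $T$ are independent variables. Let $\mathbb F=\mathbb Q(x,T)(y)$. A bar denotes the automorphism $y\mapsto-y$ of $\mathbb F$, which exchanges the two sheets of the spectral curve. The pair $(1,u)$ is a basis of $\mathbb F$ over $\mathbb Q(x,T)$.

For a formal series $F$, we write $F\succeq0$ if its coefficients are polynomials in $x,T$ with nonnegative coefficients. We write $F\succeq G$ if $F-G\succeq0$, and $[\mu]F$ for the coefficient of a monomial $\mu$.

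\subsection{The loop equations near coinciding points}

Consider the Taylor series
\[
\omega_n^{(g)}(s_1,\dots,s_n)=y^{5n+3g-6}\,W_n^{(g)}(x-y^2s_1,\dots,x-y^2s_n).
\]
With $h=-\hbar$, its coefficient of $s_1^{k_1}\cdots s_n^{k_n}$ is $\sum_rh^{g-2r}y^mC^{(g)}_{K,r}$. We have $y(x-y^2s)=y\,\rho(s)$, where
\[
\rho(s)=\sqrt{(1-xs)^2-4Ts^2}=1-xs-2\gamma(s).
\]
The last equality defines $\gamma=O(s^2)$. The binomial series gives
\begin{align}
[s^k]\gamma&=\sum_{2\le 2j\le k}\frac1j\binom{2j-2}{j-1}\binom{k-2}{2j-2}x^{k-2j}T^j,\label{gamma}\\
[s^k]\rho^{-1}&=\sum_{0\le2j\le k}\binom{2j}{j}\binom k{2j}x^{k-2j}T^j .\label{rhoinv}
\end{align}
All these coefficients are positive integers. Since $1-\rho\succeq0$, geometric series give
\begin{equation}\label{invpos}
\rho^{-1}\succeq1,\qquad \big(\rho(s_1)+\rho(s_2)\big)^{-1}\succeq0 .
\end{equation}
With $\xi(s)=(x-y^2s)/y$, the initial term is
\begin{equation}\label{f0}
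f_0:=\omega_1^{(0)}=\frac{\xi-\rho}2=\frac uy+us+\gamma .
\end{equation}

Evaluate \eqref{loop} at the shifted points and multiply by $y^{5n+3g-7}$. Each derivative and each divided difference produces a factor $-y^{-2}$, and all the powers of $y$ cancel. With $I=\{s_2,\dots,s_n\}$ we obtain
\begin{align}
\rho(s)\,\omega_n^{(g)}(s,I)={}&h\,\partial_s\omega_n^{(g-1)}(s,I)+\omega_{n+1}^{(g-2)}(s,s,I)
+\sideset{}{'}\sum_{J,\,p}\omega^{(p)}_{|J|+1}(s,J)\,\omega^{(g-p)}_{n-|J|}(s,I\setminus J)\notag\\
&+\sum_{i=2}^n\partial_{s_i}\frac{\omega_{n-1}^{(g)}(s,I\setminus s_i)-\omega_{n-1}^{(g)}(I)}{s-s_i}.\label{loops}
\end{align}

\begin{lemma}\label{shape}
For $(n,g)\ne(1,0)$, formula \eqref{mainform} holds with $E^{(g)}_{K,r},B^{(g)}_{K,r}\in\mathbb Z[x,T]$ of weights $d-2$ and $d-1$. Here a polynomial of negative weight is zero.
\end{lemma}

\begin{proof}
The $\mathbb Z[x,T]$-module $\mathfrak I=T\,\mathbb Z[x,T]+u\,\mathbb Z[x,T]$ is closed under products, because $u^2=xu-T$. All coefficients of $f_0$ except the constant term lie in $\mathfrak I$, and the constant term does not contribute to the right side of \eqref{loops}. Derivatives and divided differences act on Taylor coefficients by finite integer combinations, and $\rho^{-1}$ has coefficients in $\mathbb Z[x,T]$. Induction on $g+n-1$ therefore gives $y^mC^{(g)}_{K,r}\in\mathfrak I$.

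Give $x$ and $u$ weight one and $T$ weight two. The coefficients of $s^k$ in $f_0$ and in $\rho^{-1}$ have weight $k$. The number $d$ is unchanged when $(n,g,|K|)$ is replaced by $(n,g-1,|K|+1)$, $(n+1,g-2,|K|)$ or $(n-1,g,|K|+2)$, and it is additive over the two factors in the primed sum. The same induction thus shows that $y^mC^{(g)}_{K,r}$ is homogeneous of weight $d$.
\end{proof}

\subsection{Generating series}

We work with formal series over $\mathbb F$ in variables $h,\eta,t_0,t_1,\dots$ and in auxiliary variables $s,s_1,s_2,w$. The \emph{level} of a monomial is its degree when $h$ and each $t_k$ count for one, $\eta$ counts for two, and the auxiliary variables count for zero. Put
\[
f(s)=\sum_{n\ge1,\ g\ge0}\ \sum_{0\le2r\le g}\ \sum_{K\in\mathbb Z_{\ge0}^n}
\frac{y^mC^{(g)}_{K,r}}{(n-1)!}\;h^{g-2r}\eta^r\,s^{k_1}t_{k_2}\cdots t_{k_n}.
\]
The terms indexed by $(n,g)$ have level $g+n-1$, so the part of level zero is $f_0$.

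For a series $F(s)$ we write $F'=\partial_sF$ and $F_i=F(s_i)$. We write $F[s,w]=\frac{F(s)-F(w)}{s-w}$ for its divided difference and $F[s_1,s_2,w]$ for the second divided difference. The bracket
\[
\Big\langle\sum_kG_kw^k\Big\rangle=\sum_{k\ge1}k\,t_{k-1}G_k
\]
always acts on the variable $w$. It vanishes on series that do not depend on $w$. Define
\[
\delta=\eta\sum_{k\ge0}s^k\frac{\partial}{\partial t_k},\qquad
\cL F=\big\langle F[s,w]\big\rangle,\qquad
\cD=h\partial_s+\delta+\cL .
\]
The operator $\cD$ is $\mathbb F$-linear, commutes with the bar, raises the level by one and preserves the relation $\succeq0$. We write $\partial_i,\delta_i,\cL_i,\cD_i$ for these operators with $s_i$ in place of $s$. We have
\begin{equation}\label{rules}
\delta\langle G\rangle=\langle\delta G\rangle+\eta\,\partial_wG\big|_{w=s},
\qquad\qquad \delta_2f_1=\delta_1f_2 .
\end{equation}
The first rule follows from the definitions, and the second from the symmetry of the $W_n^{(g)}$.

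Let $\omega=f-f_0$. In \eqref{loops}, attach $\eta^r$ to the terms in $h^{g-2r}$, replace $s_i^k$ by $t_k$ for $i\ge2$, divide by $(n-1)!$ and sum over $(n,g)$. The result is
\begin{equation}\label{gen}
\rho\,\omega=\omega^2+\cD f .
\end{equation}
Since $\xi^2-\rho^2=4T/y^2$ and $\bar\xi=-\xi$, this equation and its conjugate read
\begin{equation}\label{riccati}
\cD f=\xi f-f^2-\frac T{y^2},\qquad \cD\bar f=-\xi\bar f-\bar f^{\,2}-\frac T{y^2}.
\end{equation}

By Lemma \ref{shape}, $\omega=\sE+u\sB$, where $\sE$ and $\sB$ have coefficients in $\mathbb Q[x,T]$ and no terms of level zero. By symmetry, their coefficients of $h^{g-2r}\eta^rs^{k_1}t_{k_2}\cdots t_{k_n}$ are positive multiples of $TE^{(g)}_{K,r}$ and of $B^{(g)}_{K,r}$ respectively. Put $\sA=\omega+\bar\omega=2\sE+x\sB$. As $\cD f_0=hu+\cD\gamma$, the two components of \eqref{gen} are
\begin{align}
\rho\,\sB&=h+\sA\sB+\cD\sB,\label{eqB}\\
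\rho\,\sE&=\sE^2-T\sB^2+\cD(\sE+\gamma).\label{eqEneg}
\end{align}
The term $-T\sB^2$ prevents a direct proof of positivity. The next subsection gives a second equation for $\sE$, in which this term has the opposite sign.

\subsection{An identity between the two sheets}

Define
\begin{equation}\label{YZ}
\begin{gathered}
Y=-(f+\bar f)=\rho-\sA,\qquad \Phi=-f\bar f-\frac T{y^2},\\
Z=\bar uf+u\bar f=2T(s+\sB)+x(\gamma+\sE).
\end{gathered}
\end{equation}
We have $f_0\bar f_0=-T/y^2$, $\bar\omega-\omega=y\sB$ and $y\xi=-\rho\rho'=\rho(x+2\gamma')$. Hence
\[
\Phi=\frac{\rho\sA-y\xi\sB}2-\omega\bar\omega=\rho(\sE-\gamma'\sB)-\omega\bar\omega ,
\]
which is the same as
\begin{equation}\label{eqEpos}
\rho\,\sE=\rho\gamma'\sB+\sE^2+x\sE\sB+T\sB^2+\Phi .
\end{equation}
So we need a formula for $\Phi$ with no subtraction. Introduce the operators
\[
\cM=Y-\cD,\qquad \cM_i=Y_i-\cD_i,\qquad \cS=\cM_1+\cM_2 .
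\]
Each of $\cM$ and $\cS$ is multiplication by an invertible series ($\rho$ or $\rho_1+\rho_2$) plus an operator that raises the level. Both are therefore injective.

For a series $F(s_1,s_2)$, put $F^\circ(s)=F(s,s)$ and $\Gamma F=F^\circ[s_1,s_2]$. Define two series $U(s_1,s_2)$ and $H(s_1,s_2)$ by
\begin{equation}\label{UH}
\cS U=\Gamma(\eta H+hU),\qquad \cS H=Z_1+Z_2+\Gamma U .
\end{equation}
At each level, the first equation determines $U$ and the second then determines $H$. So the solution exists and is unique. By uniqueness, $U$ and $H$ are symmetric in $s_1,s_2$.

\begin{proposition}\label{key}
We have $\Phi(s)=U(s,s)+\big\langle H(s,w)\big\rangle$.
\end{proposition}

When $\eta$ and all $t_k$ are zero, \eqref{riccati} is a pair of Riccati equations and the proposition reduces to $\Phi=0$. That case is a form of the classical relation between the Riccati equation of the Hermite polynomials and their three-term recurrence (see \cite{AB} for its use in map enumeration). It motivated the definition of $\Phi$.

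The proof uses two lemmas. Let $z=s_1-s_2$, write $\Delta F=F[s_1,s_2]$ for a series $F(s)$, and put
\[
\Psi(s_1,s_2)=z\,\Delta f\,\Delta\bar f .
\]

\begin{lemma}\label{lemPsi}
We have $\cM\Phi=-\langle\Psi(s,w)\rangle$ and $\cS(Z_1-\Psi)=\cM_1(Z_1+Z_2)$.
\end{lemma}

\begin{proof}
The operators $\partial_s$ and $\delta$ are derivations, while
\[
(f\bar f)[s,w]=f(s)\bar f[s,w]+\bar f(s)f[s,w]-\Psi(s,w).
\]
With \eqref{riccati}, this gives
\[
\cD(f\bar f)=f\,\cD\bar f+\bar f\,\cD f-\langle\Psi(s,w)\rangle=-Y\Phi-\langle\Psi(s,w)\rangle,
\]
which is the first identity.

For the second, we first show that
\begin{equation}\label{leib}
(\cD_1+\cD_2)\Psi=z\big(\Delta f\,\Delta\cD\bar f+\Delta\bar f\,\Delta\cD f\big).
\end{equation}
The derivations $\partial_1+\partial_2$ and $\delta_1+\delta_2$ annihilate $z$. They send $\Delta f$ to $\Delta(f')$ and to $\Delta(\delta f)$ respectively, the latter by \eqref{rules}, and similarly for $\bar f$. For the operator $\cL$, write $\Psi=(f_1-f_2)\Delta\bar f=(\bar f_1-\bar f_2)\Delta f$. The product rule for divided differences gives
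\begin{align*}
\cL_1\Psi&=\big\langle(f_1-f_2)\bar f[s_1,s_2,w]+f[s_1,w]\,\bar f[s_2,w]\big\rangle,\\
\cL_2\Psi&=\big\langle(\bar f_1-\bar f_2)f[s_1,s_2,w]-f[s_1,w]\,\bar f[s_2,w]\big\rangle .
\end{align*}
Adding these and using $\langle F[s_1,s_2,w]\rangle=\Delta\cL F$ completes the proof of \eqref{leib}.

Since $\Delta\xi=-y$, equations \eqref{riccati} give
\begin{align*}
\Delta\cD f&=\Big(\frac{\xi_1+\xi_2}2-f_1-f_2\Big)\Delta f-\frac y2(f_1+f_2),\\
\Delta\cD\bar f&=\Big(-\frac{\xi_1+\xi_2}2-\bar f_1-\bar f_2\Big)\Delta\bar f+\frac y2(\bar f_1+\bar f_2).
\end{align*}
So \eqref{leib} equals $(Y_1+Y_2)\Psi+y(f_1\bar f_2-f_2\bar f_1)$. Using $y=\bar u-u$, we find
\[
\cS\Psi=y(f_2\bar f_1-f_1\bar f_2)=Y_2Z_1-Y_1Z_2=\cM_2Z_1-\cM_1Z_2 .
\]
The last step uses $\cD_2Z_1=\delta_2Z_1=\delta_1Z_2=\cD_1Z_2$. The second identity follows.
\end{proof}

For a series $F(s_1,s_2)$ with diagonal $e=F^\circ$, define
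\[
\Lambda F=\frac{F-e_2}{z},\qquad \Lambda^*F=\frac{e_1-F}{z},\qquad \Pi F=\frac{F-\frac12(e_1+e_2)}{z}.
\]
The numerators vanish at $s_1=s_2$, so these are power series. Note that $\Gamma=\Lambda+\Lambda^*$.

\begin{lemma}\label{lemcomm}
If $F(s_1,s_2)$ is symmetric, then
\begin{align}
\cS\cM_1F&=\cM_1\cS F+\eta\,\Pi\Gamma F,\label{comm1}\\
\cS\Lambda F&=\cM_1\Gamma F+\Pi(\cS F-h\Gamma F).\label{comm2}
\end{align}
\end{lemma}

\begin{proof}
Let $e=F^\circ$. Then $(\partial_1F)^\circ=(\partial_2F)^\circ=e'/2$ and $(\Gamma F)^\circ=e'$.

For \eqref{comm1} we compute the commutator $[\cM_2,\cM_1]$. The terms containing $Y$ contribute multiplication by $\delta_1Y_2-\delta_2Y_1$, which is zero by \eqref{rules}. Among the other terms, the only pairs that fail to commute are $(\delta_2,\cL_1)$ and $(\cL_2,\delta_1)$. By \eqref{rules},
\[
[\delta_2,\cL_1]F=\eta\,\partial_w\frac{F(s_1,s_2)-F(w,s_2)}{s_1-w}\bigg|_{w=s_2}=\eta\,\frac{\Lambda F-\frac12e'_2}{z}.
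\]
In the same way, $[\cL_2,\delta_1]F=\eta(\Lambda^*F-\frac12e_1')/z$. The sum is $\eta\,\Pi\Gamma F$, as required.

Equation \eqref{comm2} is equivalent to
\begin{equation}\label{comm3}
\cM_2\Lambda F-\cM_1\Lambda^*F=\Pi\cS F-h\,\Pi\Gamma F .
\end{equation}
We treat the four parts of $\cM=Y-\delta-h\partial_s-\cL$ separately. If $O$ is $\delta$ or multiplication by $Y$, then $((O_1+O_2)F)^\circ=2\,Oe$, and so
\[
O_2\Lambda F-O_1\Lambda^*F=\frac{(O_1+O_2)F-O_1e_1-O_2e_2}{z}=\Pi(O_1+O_2)F .
\]
For the derivative,
\[
\partial_2\Lambda F-\partial_1\Lambda^*F=\frac{(\partial_1+\partial_2)F+\Gamma F-e_1'-e_2'}z=\Pi(\partial_1+\partial_2)F+\Pi\Gamma F .
\]
For $\cL$, put $a=s_1-w$ and $b=s_2-w$. The symmetry of $F$ gives
\begin{align*}
\cL_2\Lambda F&=\Big\langle\frac{F-e_2}{bz}-\frac{F(s_1,w)-e(w)}{ab}\Big\rangle,\\
\cL_1\Lambda^*F&=\Big\langle\frac{e_1-F}{az}-\frac{F(s_2,w)-e(w)}{ab}\Big\rangle,\\
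\Pi(\cL_1+\cL_2)F&=\Big\langle\frac{F-F(s_2,w)}{az}+\frac{F-F(s_1,w)}{bz}-\frac{e_1-F(s_1,w)}{az}-\frac{e_2-F(s_2,w)}{bz}\Big\rangle .
\end{align*}
Since $z=a-b$, the third line is the first minus the second. Combining the four parts gives \eqref{comm3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Apply \eqref{comm1} to $H$ and \eqref{comm2} to $U$, and use \eqref{UH}:
\begin{align*}
\cS\cM_1H&=\cM_1(Z_1+Z_2)+\cM_1\Gamma U+\eta\,\Pi\Gamma H,\\
\cS\Lambda U&=\cM_1\Gamma U+\eta\,\Pi\Gamma H .
\end{align*}
By Lemma \ref{lemPsi}, the difference is $\cS(Z_1-\Psi)$. Since $\cS$ is injective,
\[
\cM_1H=Z_1-\Psi+\Lambda U .
\]
Set $(s_1,s_2)=(s,w)$ and apply the bracket, which annihilates $Z(s)$. The bracket commutes with every part of $\cM$ except $\delta$. By \eqref{rules} and Lemma \ref{lemPsi},
\begin{equation}\label{half1}
\cM\langle H(s,w)\rangle=\cM\Phi+\big\langle(\Lambda U)(s,w)\big\rangle-\frac\eta2(H^\circ)' .
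\end{equation}

Next we compare $\cM(U^\circ)$ with $(\cM_1U)^\circ$. The parts $Y$ and $\delta$ agree. For the other two parts we have $(\partial_1U)^\circ=\frac12(U^\circ)'$ and
\[
\cL(U^\circ)=\big\langle(\Gamma U)(s,w)\big\rangle,\qquad(\cL_1U)^\circ=\big\langle(\Lambda^*U)(s,w)\big\rangle .
\]
By symmetry and \eqref{UH}, $(\cM_1U)^\circ=\frac12(\cS U)^\circ=\frac12(\eta H^\circ+hU^\circ)'$. Therefore
\begin{equation}\label{half2}
\cM(U^\circ)=(\cM_1U)^\circ-\frac h2(U^\circ)'-\big\langle(\Lambda U)(s,w)\big\rangle
=\frac\eta2(H^\circ)'-\big\langle(\Lambda U)(s,w)\big\rangle .
\end{equation}
Add \eqref{half1} and \eqref{half2}, and use the injectivity of $\cM$.
\end{proof}

\subsection{The coefficients are nonnegative}

By Proposition \ref{key}, equations \eqref{eqB}, \eqref{eqEpos} and \eqref{UH} form the closed system
\begin{equation}\label{system}
\boxed{\begin{aligned}
\sB&=\rho^{-1}\big(h+\sA\sB+\cD\sB\big),\\
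U&=(\rho_1+\rho_2)^{-1}\big((\sA_1+\sA_2+\cD_1+\cD_2)U+\Gamma(\eta H+hU)\big),\\
\sE&=\gamma'\sB+\rho^{-1}\big(\sE^2+x\sE\sB+T\sB^2+U^\circ+\langle H(s,w)\rangle\big),\\
H&=(\rho_1+\rho_2)^{-1}\big((\sA_1+\sA_2+\cD_1+\cD_2)H+Z_1+Z_2+\Gamma U\big),
\end{aligned}}
\end{equation}
where $\sA=2\sE+x\sB$ and $Z=2T(s+\sB)+x(\gamma+\sE)$.

Every operation on the right preserves $\succeq0$. For the multipliers this is \eqref{gamma} and \eqref{invpos}. For $\Gamma$ and $\cD$ it holds because the divided difference of a monomial is a sum of monomials.

The series $\sE$, $\sB$ and $\sA$ have no terms of level zero, and $\cD$, the bracket and multiplication by $h$ or $\eta$ all raise the level. So the part of level $\ell$ of each line involves only parts of lower level, together with parts of level $\ell$ given by earlier lines. Induction on $\ell$, taking the four lines in order, proves
\begin{equation}\label{nonneg}
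\sB,\ U,\ \sE,\ H\succeq0,\qquad\text{and hence}\qquad\Phi\succeq0 .
\end{equation}
By the same induction, the first line shows that $\sB$ is divisible by $h$. Thus $B^{(g)}_{K,r}=0$ when $2r=g$.

\subsection{No coefficient vanishes}

Adding \eqref{eqEneg} and \eqref{eqEpos} gives
\[
2\rho\,\sE=\cD(\sE+\gamma)+\rho\gamma'\sB+2\sE^2+x\sE\sB+\Phi .
\]
Divide this equation and \eqref{eqB} by $\rho$. By \eqref{invpos} and \eqref{nonneg},
\begin{equation}\label{lower}
\sE+\gamma\succeq\gamma+\tfrac12\cD(\sE+\gamma),\qquad \sB\succeq h\rho^{-1}+\cD\sB .
\end{equation}
Let $G(s)\succeq0$ and let $\mu$ be a monomial in $h,\eta,t_0,t_1,\dots$. Keeping a single term of $\delta G$, $\cL G$ or $hG'$ respectively, we get
\[
[\eta\mu s^k]\,\cD G\succeq[t_0\mu s^k]\,G,\qquad
[t_j\mu s^k]\,\cD G\succeq[\mu s^{k+j+2}]\,G,\qquad
[h\mu s^k]\,\cD G\succeq[\mu s^{k+1}]\,G .
\]
Take $G=\sE+\gamma$ or $G=\sB$. By \eqref{lower}, the coefficient of any monomial in $G$ is then $\succeq$ half the coefficient of a monomial obtained from it by one of the replacements
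\[
\eta\to t_0,\qquad t_j\to s^{j+2},\qquad h\to s ,
\]
applied to a single factor.

Start from $h^{g-2r}\eta^rs^{k_1}t_{k_2}\cdots t_{k_n}$. Making all possible replacements leads to $s^d$. If $2r<g$, we may keep one factor $h$ and stop at $hs^{d-1}$. Hence there is a number $c>0$, depending on the indices, such that
\[
T\,E^{(g)}_{K,r}\succeq c\,[s^d]\gamma,\qquad\text{and}\qquad B^{(g)}_{K,r}\succeq c\,[s^{d-1}]\rho^{-1}\quad\text{if }2r<g .
\]
By \eqref{gamma}, $T^{-1}[s^d]\gamma$ is full of weight $d-2$ when $d\ge2$. By \eqref{rhoinv}, $[s^{d-1}]\rho^{-1}$ is full of weight $d-1$. The only case with $d<2$ is $n=g=1$, $K=(0)$. Together with Lemma \ref{shape}, this proves Theorem \ref{main}.\qed

\section{Limits of the method}

The argument is written for the Gaussian potential. It uses the closed form \eqref{riccati} of the loop equations and the positivity of the series $\gamma$, and we make no claim for other potentials. Theorem \ref{main} suggests that the coefficients of $E^{(g)}_{K,r}$ and $B^{(g)}_{K,r}$ count natural families of maps, but our proof is algebraic and does not identify such families. Witte and Forrester also made a separate conjecture, on the zeros in $\kappa$ of the coefficients of the moments \cite[Conjecture 2]{WF}. It is not addressed here.

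\appendix
\section{Illustration of the recursion without subtraction}\label{app}

We recover from \eqref{system} two of the terms in \eqref{examples}. Write $F^{[\mu]}$ for the coefficient in $F$ of a monomial $\mu$ in $h,\eta,t_k$, and put $\sigma=s_1+s_2$. From $\gamma=Ts^2+Txs^3+\cdots$ we find, up to higher order in the auxiliary variables,
\begin{gather*}
H^{[1]}=T\sigma+Tx(s_1^2+s_1s_2+s_2^2),\qquad \sB^{[h]}=1+xs,\qquad \sE^{[h]}=2Ts,\\
H^{[h]}=\frac{6T+9Tx\sigma}{2-x\sigma}=3T+6Tx\sigma,\qquad
U^{[\eta]}=\frac{2T+3Tx\sigma}{2-x\sigma}=T+2Tx\sigma .
\end{gather*}
It follows that $\sE^{[t_0]}(0)=\sE^{[\eta]}(0)=T$, and that
\[
U^{[h\eta]}(0,0)=\tfrac12\,(2Tx+4Tx+12Tx+4Tx)=11Tx .
\]
The four terms come from $\sA_1+\sA_2$, $\cD_1+\cD_2$, $\eta\Gamma H$ and $h\Gamma U$ in turn. The third line of \eqref{system} now gives
\[
\sE^{[ht_0]}(0)=Tx+6Tx=7Tx,\qquad \sE^{[h\eta]}(0)=Tx+11Tx=12Tx .
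\]
These agree with the terms $7Tx$ in $W_2^{(1)}(x,x)$ and $12Tx$ in $W_1^{(3)}(x)$.

\end{document}
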